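# SHARP ENTROPY GUARANTEES FOR INFORMATION PURSUIT THROUGH RANK QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many questions does a greedy learner waste? When a label $Y$ is determined by the data and every binary question about it is available, information pursuit (IP) is known to need at most $H(Y)+1$ questions on average. We show that IP has a much better guarantee when it is confined to the questions "is $Y$ among the $k$ most likely labels?". If $p_1$ is the largest label probability, the excess over $H(Y)$ is then at most $\min\{\sigma+2p_1,\ \gamma+p_1\}$, where $\sigma\approx0.0861$ is Gallager's constant and $\gamma\approx0.1104$. For $p_1<1/2$ the excess is also below $(1+\sigma)/2\approx0.5430$. All three constants are optimal. This form of IP is Fano coding, for which the best previous constants were $0.1301$, $0.1301$ and $0.5651$. In particular, as $p_1\to0$ the greedy strategy has the same worst-case excess as the optimal one. Some restriction on IP is necessary, since with all binary questions the excess can tend to $1$ even as $p_1\to0$. For questions with $b\ge3$ answers, we show that the limiting worst-case excess is exactly $1-\log_b2$.

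## 1 INTRODUCTION

The complexity of a learning task can be measured by the least expected number of questions needed to solve it. But how accurately does a greedy strategy estimate this number? Is a loss of one full question unavoidable? Does a larger supply of questions always help?

Chattopadhyay et al. (2020) introduced this complexity measure and approximated it with information pursuit (Geman & Jedynak, 1996), which always asks the most informative question. Their Proposition 3 assumes that $Y=f(X)$ and that all binary functions of $Y$ can be queried. It places the expected cost of IP between $H(Y)$ and $H(Y)+1$. The optimal strategy can do much better: Gallager (1978) bounded the excess of a Huffman code by $p_1+\sigma$.

In this work we keep the same assumptions, but let IP choose only among the questions that respect the ranking of the labels by probability. The resulting tree is the code of Fano (1949). The strongest bounds we know for it are those of Szewczyk (2026). We replace each of their main constants by its optimal value.

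| Excess over $H(Y)$ | Chattopadhyay et al. (all queries) | Szewczyk (rank queries) | This paper (rank queries, optimal) |
|---|---|---|---|
| Worst case as $p_1\to0$ | $1$ | $0.1301$ | $0.0861$ |
| All tasks | $1$ | $p_1+0.1301$ | $p_1+0.1104$ |
| Tasks with $p_1<1/2$ | $1$ | $0.5651$ | $0.5430$ |

Section 2 sets up the problem. Section 3 states the guarantees, including those for questions with more than two answers. Section 4 shows that the constants cannot be lowered. The upper bounds are proved in the appendix.

## 2 QUANTIFYING THE COST OF INFORMATION PURSUIT

Let $Y=f(X)$ take the values $1,\dots,n$ with probabilities $p_1\ge\dots\ge p_n>0$. Logarithms are to base 2 unless marked otherwise, and $v^+=\max\{v,0\}$.

**Defining the query sets.** Fix $b\ge2$. The *complete* query set consists of all functions $g(f(X))$ with $g:\{1,\dots,n\}\to\{1,\dots,b\}$. The *rank* queries are those with $g$ nondecreasing. For $b=2$, the nonconstant rank queries are the $n-1$ questions "is $Y\le k$?".

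**Defining the cost.** At each step IP picks a query whose answer has the largest mutual information with $Y$, given the earlier answers. It stops once $Y$ is determined. Since answers are functions of $Y$, IP maximizes the conditional entropy of the answer. We write $\tilde C_b^{\rm all}$ and $\tilde C_b^{\rm rank}$ for its expected number of queries with the two query sets. All our results hold for every way of breaking ties.

**Decomposing the excess.** A *block* $B$ is the set of labels still possible at some node of the IP tree. Write $M$ for its total probability, and $\alpha,\beta$ for its largest and smallest label probabilities. IP splits $B$ into parts $B_1,\dots,B_b$, whose corresponding quantities are $m_i,\alpha_i,\beta_i$. With rank queries the parts are intervals. We list them in order, with any empty parts last.

Let $\ell_i$ be the number of further queries needed at $B$ when $Y=i$. Define

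$$R(B)=\sum_{i\in B}p_i\Big(\ell_i\log b-\log\frac M{p_i}\Big),\qquad J=\sum_{i=1}^b m_i\log\frac{b\,m_i}{M}.$$

Then $R$ vanishes on singletons and empty parts, and the chain rule for entropy gives

$$R(B)=J+\sum_iR(B_i),\qquad R(\{1,\dots,n\})=\tilde C_b\log b-H(Y).\tag{1}$$

Both $R$ and $J$ are homogeneous of degree one in the probabilities, so we may rescale the weights within a block. For $b=2$ we write $J=J(m_1,m_2)$, which is a convex function.

**Constants.** We use

$$\sigma=1-\log e+\log\log e=0.086071\ldots,$$
$$\kappa=J(1,2)=5-3\log3=0.245112\ldots,\qquad \gamma=\frac{\kappa+\sigma}3=0.110394\ldots$$

## 3 APPROXIMATION GUARANTEES

### 3.1 TASKS WITHOUT A DOMINANT LABEL

Our first result, together with Section 4, determines the limiting worst-case excess for every $b$ (see Appendix A.3 for a proof).

**Proposition 1.** *For every task,*

$$\tilde C_2^{\rm rank}\le H(Y)+\sigma+2(p_1-p_n),$$

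*and for every $b\ge3$,*

$$\tilde C_b^{\rm rank}\le \frac{H(Y)}{\log b}+1-\log_b2+b^2(p_1-p_n).$$

A direct induction on these inequalities fails. Uniform blocks meet them almost exactly, which leaves nothing to pay for an uneven split higher in the tree. We therefore bound nearly uniform blocks by counting labels. For the other blocks we prove that the inequality holds with a *reserve*, large enough to pay for every split between the block and the root.

### 3.2 THE OPTIMAL BOUND FOR ALL BINARY-QUERY TASKS

Proposition 1 controls long tails of unlikely labels. With it we obtain the other two constants (see Appendix A.4 for a proof).

**Proposition 2.** *For every task,*

$$\tilde C_2^{\rm rank}\le H(Y)+\gamma+p_1-(1+\sigma)p_n.$$

*If $p_1\le1/2$, then also*

$$\tilde C_2^{\rm rank}<H(Y)+\kappa+(1+\sigma-2\kappa)p_1\le H(Y)+\frac{1+\sigma}2.$$

**Connection with task complexity.** The complexity $C_Q(X;Y)$ of Chattopadhyay et al. (2020) is the expected cost of the best strategy over $Q$. For the complete binary query set it lies between $H(Y)$ and $\tilde C_2^{\rm rank}$. Hence

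$$0\le\tilde C_2^{\rm rank}-C_Q(X;Y)\le\min\{\sigma+2p_1,\ \gamma+p_1\}.$$

The restriction also simplifies each step. The best rank query is found by binary search over prefix sums, whereas finding the best unrestricted query is an instance of number partitioning.

### 3.3 THE ONE-QUESTION GUARANTEE FOR ANY NUMBER OF ANSWERS

Restricting IP never sacrifices the original guarantee. That guarantee also extends to every $b$, for both query sets (see Appendix A.5 for a proof).

**Proposition 3.** *If $n\ge b\ge2$, then $\tilde C_b^{\rm all}$ and $\tilde C_b^{\rm rank}$ are both at most $H(Y)/\log b+1-p_n$.*

## 4 CASE STUDY: EXTREMAL TASKS

**The limiting constants are optimal.** On $N$ equally likely labels, IP with rank queries has cost exactly $\bar\ell(N)$, given by (4) below. For $b=2$ and $N=\lceil2^{k+1}\ln2\rceil$, the excess tends to $\sigma$ as $k\to\infty$. The tree is then also a Huffman tree, so no strategy does better. For $b\ge3$ and $N=2b^k$, the excess equals $1-\log_b2$.

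**The constant $(1+\sigma)/2$ is optimal.** Take $b=2$, $N=\lceil2^{k+1}\ln2\rceil$ and $\varepsilon=1/(N-1)$. Let $A$ consist of one label of weight $1$ and $N+1$ labels of weight $\varepsilon$. Its unique perfectly balanced cut separates $(1,\varepsilon)$ from $N$ equal weights. By (1), $R(A)\to1+\sigma$. The total weight is $2+2\varepsilon$, so after normalization $p_1<1/2$ and the excess tends to $(1+\sigma)/2$.

**The constant $\gamma$ is optimal.** Put a label of weight $1+3\varepsilon$ in front of $A$. Cutting after the first label gives imbalance $1-\varepsilon$, and every later cut gives at least $1+\varepsilon$. So IP separates the new label from $A$, and $R\to\kappa+1+\sigma$. After normalization, $p_1\to1/3$ and the excess tends to $1/3+\gamma$. In particular, Gallager's bound $p_1+\sigma$ fails for Fano codes.

**Unrestricted IP can waste a full question.** Take $2^k$ labels of probability $(1-\varepsilon)2^{-k}$ and $2^k$ labels of probability $\varepsilon2^{-k}$, where $0<\varepsilon<2^{-k-1}$. A split is perfectly balanced exactly when it halves both groups, and the same is true in the resulting blocks. After $k$ questions, one label from each group remains. Thus $\tilde C_2^{\rm all}=k+1$, while $H(Y)=k+o(1)$ and $p_1\to0$. By Proposition 1, rank queries save at least $1-\sigma-o(1)$ questions on these tasks.

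## 5 CONCLUSION AND RELATED WORK

We have determined three worst-case constants for IP with binary rank queries, and the limiting constant for any number of answers. We do not claim that the coefficients $2$ and $b^2$ in Proposition 1 are optimal, and we do not determine the worst case at each fixed $p_1$.

The closest work is Szewczyk (2026). For $n\ge3$ it bounds the excess of a binary Fano code by $p_1+C-\lambda p_n$, with $C\approx0.1301$ and $\lambda\approx1.1452$. Proposition 2 implies this inequality. Our proof of Proposition 2 borrows two devices from that paper: carrying a multiple of $p_n$ through the induction, and expanding one child by a further level in a difficult case. Our new ingredients are the reserve argument behind Proposition 1 and its use in a piecewise linear induction hypothesis. Szewczyk also gives a seven-piece bound, which remains smaller than ours on parts of $[1/4,1/2)$ and is exact for $p_1\ge1/2$. That paper contains lower bounds too, and we claim no priority for the elementary examples of Section 4.

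Rissanen (1973) and Horibe (1977) bounded the cost of weight-balanced trees. The decomposition (1) and the binary estimates in Lemma A.1.2 are standard in this literature. Krajči et al. (2015) proved the bound $1-p_n$ for binary and ternary Fano codes and conjectured it for larger alphabets. Cicalese & Rossi (2021) obtained it for every $b$ using a splitting rule designed for the purpose. Proposition 3 obtains it for the rule that IP itself uses.

For general query sets, the known guarantees are multiplicative. Chattopadhyay et al. (2024) bound IP by a multiple of $H(Y)$ when a roughly balanced query is always available. Li et al. (2020) bound the ratio of the greedy cost to the optimal cost for arbitrary tests.

## A APPENDIX

Sections A.1–A.4 concern rank queries. Throughout, $x=M/\alpha\ge1$.

### A.1 THE SPLITS CHOSEN BY IP

An IP split never has both an empty part and a part with two or more labels, because cutting the latter would raise the entropy. So every label gets its own part if $|B|\le b$, and no part is empty if $|B|\ge b$. This also holds for the complete query set.

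**Lemma A.1.1.** *Nonempty parts with $i<j$ satisfy*

$$-\alpha_{i+1}\le m_i-m_j\le\beta_i.\tag{2}$$

*Consequently, any two of the $b$ masses differ by at most $\alpha$. Moreover, if $|B_i|\ge2$, then $M\ge(b+1)m_i/2$.*

*Proof.* Consider a transfer of mass from one coordinate of $(m_1,\dots,m_b)$ to another. By concavity, entropy does not decrease if the donor's new value is at least the recipient's old value. It increases if this inequality is strict and the amount transferred is positive.

Fix $j$, and suppose the right inequality in (2) fails for some $i$. Choose $i<j$ maximizing $m_i-\beta_i$. For $i\le t<j$, move the last label of $B_t$ to $B_{t+1}$. This gives another rank query. Its masses arise by transferring $\beta_{t-1}-\beta_t$ from $i$ to $t$, for $t=i+1,\dots,j-1$ in turn, and then $\beta_{j-1}$ from $i$ to $j$. After the transfer to $t$, the donor has $m_i-\beta_i+\beta_t\ge m_t$. After the last transfer it has $m_i-\beta_i>m_j$. So entropy increases, a contradiction.

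Suppose the left inequality fails. Choose $i<j$ minimizing $m_i+\alpha_{i+1}$. For $i<t\le j$, move the first label of $B_t$ to $B_{t-1}$. This transfers $\alpha_t-\alpha_{t+1}$ from $t$ to $i$, for $t=i+1,\dots,j-1$ in turn, and then $\alpha_j$ from $j$ to $i$. Just before the transfer from $t$, the recipient has $m_i+\alpha_{i+1}-\alpha_t$. For $t<j$ this is at most $m_t+\alpha_{t+1}-\alpha_t$, and for $t=j$ it is less than $m_j-\alpha_j$. Again entropy increases.

The first consequence follows from (2) if no part is empty. Otherwise all nonempty parts are singletons, and it is immediate. For the second, let $|B_i|\ge2$, so that no part is empty. For $j>i$ we have $m_j\ge m_i-\beta_i\ge m_i/2$. For $j<i$ we have $m_i\le m_j+\alpha_{j+1}\le2m_j$. Summing gives the claim. $\square$

**Lemma A.1.2.** *Let $b=2$.*

1. *With $d=|y-t|$, we have $J(y,t)\le d^2/(y+t)\le d$. If $d\le(y+t)/3$, then*
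$$J(y,t)\le\frac{3\kappa d^2}{y+t}\le\kappa d,\qquad\text{where }\kappa<\tfrac14.\tag{3}$$
2. *If $|B|\ge2$ and $M\le2\alpha$, then $B_1$ is a singleton. If $M\ge2\alpha$, then $m_1,m_2\ge\alpha$ and $|m_1-m_2|\le\min\{\beta_1,\ M-2\alpha,\ M/3\}$.*
3. *$R(B)\le M-\beta$.*

*Proof.* 1. With $\delta=d/(y+t)$, Taylor expansion gives

$$J(y,t)=(y+t)\log e\sum_{k\ge1}\frac{\delta^{2k}}{2k(2k-1)}.$$

So $J/((y+t)\delta^2)$ increases with $\delta$. It equals $3\kappa$ at $\delta=1/3$ and $1$ at $\delta=1$.

2. If $|B_1|\ge2$, then $m_1>\alpha$ and $m_2\ge m_1-\beta_1\ge\alpha$, so $M>2\alpha$. If $|B_1|=1$, the masses are $\alpha$ and $M-\alpha$. Hence both masses are at least $\alpha$ whenever $M\ge2\alpha$. The bounds on their difference follow from this and $|m_1-m_2|\le\beta_1\le\alpha$.

3. By induction and (1), $R(B)\le\beta_1+(m_1-\beta_1)+(m_2-\beta)$. $\square$

### A.2 NEARLY UNIFORM BLOCKS

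Call $B$ *flat* if $M(\alpha-\beta)<2\alpha\beta$, or equivalently $M(1/\beta-1/\alpha)<2$. Singletons are flat, and so is every sub-block of a flat block. Put $\sigma_2=\sigma$, and $\sigma_b=\log b-1$ for $b\ge3$.

**Lemma A.2.1.** *If $B$ is flat, then $R(B)\le\sigma_bM+\frac38(\alpha-\beta)$.*

*Proof.* **Sizes of the parts.** In a flat block, no set of $k$ labels weighs at least as much as a disjoint set of $k+1$ or more labels. Otherwise $k\alpha\ge(k+1)\beta$, so $\alpha-\beta\ge\alpha/(k+1)$. Also $M\ge2(k+1)\beta$. Multiplying these inequalities contradicts flatness.

Write $n_i=|B_i|$, and let $i<j$ index nonempty parts. The left inequality in (2) now gives $n_j\le n_i+1$. For $j=i+1$, compare $B_i$ with $B_j$ minus its first label. For $j>i+1$, compare $B_i$ plus the first label of $B_{i+1}$ with $B_j$.

The right inequality in (2) and the ordering of the weights give $n_j\ge n_i-1$. Equality forces all weights in $B_i\cup B_j$ to be equal. Therefore the sizes differ by at most one, and a part with more labels never has a larger mean weight.

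**Expected depth.** Let $N=|B|$, with $b^k\le N\le b^{k+1}$. All splits below $B$ are as even as possible in size. So the $b^k$ blocks at depth $k$ have sizes $\lfloor N/b^k\rfloor$ or $\lceil N/b^k\rceil$. Exactly $(2b^k-N)^+$ of them are singletons, and the others need one more query. The unweighted mean depth is therefore

$$\bar\ell(N)=k+\min\{1,\ 2-2b^k/N\},\tag{4}$$

which is nondecreasing in $N$. Induction and Chebyshev's sum inequality, with weights $n_i$, give

$$\sum_{i\in B}p_i\ell_i\le M+\sum_in_i\,\frac{m_i}{n_i}\,\bar\ell(n_i)\le M+\frac MN\sum_in_i\bar\ell(n_i)=M\bar\ell(N).$$

Furthermore,

$$\bar\ell(N)\log b-\log N\le\max_{1\le v\le2}\big[(2-2/v)\log b-\log v\big]=\sigma_b,$$

the maximum being attained at $v=\min\{2,2\ln b\}$.

**Entropy.** So far we have $R(B)\le\sigma_bM+M\log e\cdot\mathbb E Z$, where $Z=\ln(Np_i/M)$ and $i\in B$ is drawn with probability $p_i/M$. The variable $Z$ ranges over an interval of length $\ln(\alpha/\beta)$, and $\mathbb Ee^{-Z}=1$. Hoeffding's lemma gives $0\le-\mathbb EZ+\frac18\ln^2(\alpha/\beta)$. Since $\ln^2(\alpha/\beta)\le(\alpha-\beta)^2/(\alpha\beta)$, flatness yields

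$$M\log e\cdot\mathbb EZ\le\tfrac14\log e\,(\alpha-\beta)\le\tfrac38(\alpha-\beta).\qquad\square$$

### A.3 PROOF OF PROPOSITION 1

For $0<a\le m$, define the reserve $r(m,a)$ and a constant $\theta$ by

$$r(m,a)=\min\Big\{\frac{5a}8,\ \frac{15a^2}{16m-8a}\Big\},\quad\theta=\frac{13}8\qquad(b=2),$$

$$r(m,a)=\frac{3b^2a^2}{8m},\quad\theta=\frac{3b^2}2\qquad(b\ge3).$$

The next lemma shows that a block that is not flat can create a reserve, and that a part holding a reserve can pass it to its parent.

**Lemma A.3.1.** *Suppose $B$ is not flat. Then*

*(a) $J+r(M,\alpha)\le\theta(\alpha-\beta)$;*

*(b) $J+r(M,\alpha)\le r(m_i,\alpha_i)+\theta(\alpha-\alpha_i)$ whenever $|B_i|\ge2$.*

*Proof.* Rescale so that $\alpha=1$ and $M=x$, and put $\eta=1-\beta$. Since $B$ is not flat, $\eta\ge2/(x+2)$.

**Case $b\ge3$.** Put $K=3b^2/8$, so that $\theta=4K$. The masses lie in an interval of length $1$, so their variance is at most $1/4$. Bounding relative entropy by the $\chi^2$-divergence gives

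$$J\le\log e\,\frac bx\sum_i\Big(m_i-\frac xb\Big)^2\le\frac{b^2\log e}{4x}\le\frac Kx.$$

Thus $J+r(x,1)\le2K/x$. Since $x\ge1$, we have $\theta\eta\ge8K/(3x)$, which proves (a). For (b), Lemma A.1.1 gives $m_i\le x/2$. Hence

$$r(m_i,\alpha_i)\ge\frac{2K\alpha_i^2}x\ge\frac{2K}x-4K(1-\alpha_i).$$

**A Lipschitz bound for $b=2$.** On $(0,m/2]$, the function $a\mapsto r(m,a)$ equals $15a^2/(16m-8a)$. This is convex, with slope $35/24<\theta$ at $m/2$. On $[m/2,m]$ the function equals $5a/8$. Therefore

$$r(m,a')\le r(m,a)+\theta(a'-a)\qquad(0<a\le a'\le m).\tag{5}$$

**Case $b=2$, $x\ge2$.** Lemma A.1.2 gives $J\le\min\{(x-2)/4,\ 3/(4x)\}$. We claim that

$$J+r(x,1)\le T(x):=\min\Big\{\frac58,\ \frac{15}{8x}\Big\}.$$

On $[2,3]$, the convex function $(x-2)/4+15/(16x-8)$ equals $5/8$ at both endpoints. For $x\ge3$, we have $15/(16x-8)\le9/(8x)$. This proves the claim.

Now $\theta\eta\ge13/(4x+8)$. This is at least $13/20$ for $x\le3$ and at least $39/(20x)$ for $x\ge3$. So $\theta\eta\ge T(x)$, proving (a). For (b), note that $1\le m_i\le(x+1)/2$. By (5),

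$$r(m_i,\alpha_i)+\theta(1-\alpha_i)\ge r(m_i,1)\ge r\big(\tfrac{x+1}2,1\big)=T(x).$$

**Case $b=2$, $x<2$.** Here $B_1$ is a singleton, $r(x,1)=5/8$, and $1/2\le\eta\le1$. Put $t=m_2$, so that $\beta\le t<1$. Then

$$J\le\frac{(1-t)^2}{1+t}\le\frac{\eta^2}{2-\eta}.$$

The convex function $\eta^2/(2-\eta)+5/8-13\eta/8$ is nonpositive at $\eta=1/2$ and at $\eta=1$, which proves (a). In (b) we must have $i=2$, and (5) gives

$$r(t,\alpha_2)+\theta(1-\alpha_2)\ge r(t,t)+\theta(1-t)=\tfrac58+(1-t)\ge r(x,1)+J.\qquad\square$$

**Proposition** (block form). *Every block satisfies $R(B)\le\sigma_bM+(\theta+\frac38)(\alpha-\beta)$.*

This implies Proposition 1 by (1). Indeed, $\theta+3/8=2$ for $b=2$, and $\theta+3/8\le b^2\log b$ for $b\ge3$.

*Proof.* Let $S(B)=\sigma_bM+(\theta+\frac38)(\alpha-\beta)-R(B)$. We prove by induction on $|B|$ the stronger statement

$$S(B)\ge\min\{\theta(\alpha-\beta),\ r(M,\alpha)\}.\tag{6}$$

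For flat blocks, Lemma A.2.1 gives $S(B)\ge\theta(\alpha-\beta)$. Suppose $B$ is not flat and has $k$ nonempty parts. By (1),

$$S(B)=\sum_{i=1}^kS(B_i)+\big(\theta+\tfrac38\big)\sum_{i=1}^{k-1}(\beta_i-\alpha_{i+1})-J.$$

Every term in the two sums is nonnegative.

If $S(B_i)\ge\theta(\alpha_i-\beta_i)$ for every $i$, the sums telescope to give $S(B)\ge\theta(\alpha-\beta)-J$. This is at least $r(M,\alpha)$ by Lemma A.3.1(a).

Otherwise, let $i$ be the first index where that inequality fails. Then $|B_i|\ge2$, and (6) gives $S(B_i)\ge r(m_i,\alpha_i)$. The terms with index below $i$ contribute at least $\theta(\alpha-\alpha_i)$. Lemma A.3.1(b) again gives $S(B)\ge r(M,\alpha)$. $\square$

### A.4 PROOF OF PROPOSITION 2

Let $b=2$, and define

$$V(B)=R(B)+(1+\sigma)\beta,\qquad w(v)=\min\{1+\gamma v,\ 1+\sigma+\kappa(v-2)^+\}.$$

The second expression is the minimum on $[1,3]$, and the first is the minimum on $[3,\infty)$.

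**Proposition** (block form). *For every block and every $u\ge\alpha$, we have $V(B)\le u\,w(M/u)$.*

Taking $M=1$ and $u=p_1$ gives Proposition 2.

*Proof.* We use induction on $|B|$. Since $1+\sigma>2\kappa$, the function $u\,w(M/u)$ is nondecreasing in $u$. So it suffices to treat $u=\alpha$. Singletons give equality. For larger blocks, (1) gives

$$V(B)=J+R(B_1)+V(B_2)=J+V(B_1)+V(B_2)-(1+\sigma)\beta_1.\tag{7}$$

Write $t=m_2$ throughout.

**Case 1: $x\le2$.** Rescale so that $\alpha=1$. By Lemma A.1.2, $B_1$ is a singleton and $R(B)\le(1-t)+(t-\beta)$. Hence $V(B)\le1+\sigma\beta\le w(x)$.

**Case 2: $2<x\le3$.** Again let $\alpha=1$. If $B_1$ is a singleton, then $t\le2$ and $J\le\kappa(x-2)$ by (3). Induction with $u=1$ gives $V(B_2)\le1+\sigma$, and (7) finishes the step.

Otherwise write $m_1=1+\tau$ and $z=\beta_1$. Since $t\ge1$, we have $z\le\tau\le1$. Put

$$\varphi(\tau)=1-\tau-J(1,\tau).$$

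This function is concave and nonnegative on $[0,1]$, and it vanishes at both endpoints. Lemma A.1.2(1) gives $\varphi(1/3)\ge1/3$ and $\varphi(1/2)\ge1/3$. Hence $\varphi(v)\ge\min\{v,1/3\}$ on $[0,1/2]$.

As $m_1\le2$, the split of $B_1$ isolates its first label. By Lemma A.1.2(3),

$$R(B_1)\le J(1,\tau)+\tau-z=1-\varphi(\tau)-z.$$

Also $J\le\kappa z$ and $x-2=\tau+t-1$. By (7), it remains to prove that

$$E:=V(B_2)-z-\sigma-\kappa(t-1)\ \le\ G:=\varphi(\tau)+\kappa(\tau-z).$$

If $z\ge1/2$, induction with $u=z$ gives $V(B_2)\le(1+\sigma)z+\kappa(t-2z)^+$. Thus $E\le0\le G$.

If $z<1/2$, induction gives $V(B_2)\le z+\gamma t$, and Proposition 1 gives $V(B_2)\le2z+\sigma t$. Since $t\ge1$ and $\sigma<\gamma<\kappa$, it follows that $E\le\min\{\gamma-\sigma,\ z\}$. On the other hand, $G$ is concave in $\tau\in[z,1]$, so

$$G\ge\min\{\varphi(z),\ \kappa(1-z)\}\ge\min\{z,\ \kappa/2\}\ge E.$$

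**Case 3: $x>3$.** Now $|B_1|\ge2$, since otherwise (2) gives $M\le3\alpha$. Rescale so that $\beta_1=1$. Put $y=m_1$ and $d=|y-t|\le1$, and note that $t\ge1$.

Let $s(v)=1+\gamma v-w(v)\ge0$, and let $\mu=\kappa-\gamma=2\gamma-\sigma=0.13471\ldots$ Then $s(v)=\gamma v-\sigma$ on $[1,2]$, and $s(v)=\mu(3-v)^+$ for $v\ge2$. Since $\mu>\gamma$,

$$s(v)\ge\mu(1-|v-2|)\qquad(v\ge1).\tag{8}$$

By induction,

$$\Delta_1:=\alpha+\gamma y-V(B_1)\ge0,\qquad\Delta_2:=1+\gamma t-V(B_2)\ge s(t).$$

By (7), the desired bound $V(B)\le\alpha+\gamma M$ is equivalent to

$$J\le\sigma+\Delta_1+\Delta_2.\tag{9}$$

From (3) we have $J\le\min\{\kappa,\ 3d^2/(4M)\}$. If $M\ge9$, then $J\le1/12<\sigma$ and we are done. So assume $M<9$. Then $y<5$, and $B_1$ has two, three or four labels.

*Case 3a: two or four labels.* We first check that $R(B_1)\le\alpha-1$. For two labels this is Lemma A.1.2(1). For four labels, all weights lie in $[1,2)$, so (2) forces a split into two pairs. The imbalances of the three splits in the subtree of $B_1$ sum to $2(\alpha-1)$, and (3) applies to each. Thus $R(B_1)\le2\kappa(\alpha-1)\le\alpha-1$.

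Consequently $\sigma+\Delta_1\ge\gamma y\ge2\gamma$. If $t\le2$, the right side of (9) is at least $2\gamma+\gamma t-\sigma\ge\kappa\ge J$. If $t>2$, then $J\le3/16<2\gamma$.

*Case 3b: three labels.* Let their weights be $\alpha\ge a\ge1$. Then $R(B_1)=J(\alpha,a+1)+J(a,1)$. Indeed, by (2) the other cut can occur only when all three weights are equal, and it then gives the same value. The first term is at most $\kappa$ if $\alpha\le a+1$, and at most $\alpha-a-1$ otherwise. The second term is at most $a-1$. So $R(B_1)\le\kappa+\alpha-1$, that is,

$$\Delta_1\ge\gamma(y-3).$$

If $t\le y$, then $t\ge2$ and $M\ge5$. Hence $\Delta_1+\Delta_2\ge\gamma(y-3)+\mu(3-t)^+\ge\gamma d$, while $J\le3d/20\le\sigma+\gamma d$. This proves (9).

Suppose $t>y$. Then

$$J\le\frac{3d^2}{4(6+d)}\le\frac3{28}<\sigma+0.022.$$

If $t\le31/8$, then $d\le7/8$ and $J<0.084<\sigma$. If $t\ge21/5$, then $y\ge16/5$ and $\Delta_1\ge\gamma/5>0.022$. It remains to show that $\Delta_2\ge0.022$ when $31/8<t<21/5$.

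Let the two parts of $B_2$ have masses $y'$ and $t'$, and let $z\le1$ be the smallest weight in the first part. Then $|y'-t'|\le z$ and $y',t'>1$. Apply (7) to $B_2$. Use induction with $u=1$ on its first part and $u=z$ on its second, and bound its split by (3). This gives

$$\Delta_2\ge s(y')+z\,s(t'/z)+\sigma z-\tfrac6{31}z^2.$$

If $z\le3/4$, then $|y'-2|\le(|t-4|+z)/2<1/2$, so $s(y')\ge\mu/2$ by (8).

If $z\ge3/4$, then $|y'-2|+|t'-2|=\max\{|t-4|,\ |y'-t'|\}\le z$. Also $|t'-2z|\le|t'-2|+2(1-z)$. By (8),

$$s(y')+z\,s(t'/z)\ge\mu\big(1+z-|y'-2|-|t'-2z|\big)\ge\mu(2z-1).$$

In both cases,

$$\Delta_2\ge\mu\max\{\tfrac12,\ 2z-1\}+\sigma z-\tfrac6{31}z^2.$$

The right side is concave on $[0,3/4]$ and on $[3/4,1]$. Its values at $0$, $3/4$ and $1$ exceed $0.067$, $0.023$ and $0.027$ respectively. Hence $\Delta_2>0.022$, which proves (9). $\square$

### A.5 PROOF OF PROPOSITION 3

**Proposition** (block form). *For either query set, put $W(B)=M\log b-R(B)$. Then $W(B)\ge\beta$. If $|B|\ge b$, then $W(B)\ge\beta\log b$.*

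Applied at the root, this gives Proposition 3.

*Proof.* We use induction on $|B|$. A singleton has $W=\beta\log b$. If $2\le|B|<b$, one query suffices, and $W(B)=\sum_{i\in B}p_i\log(M/p_i)\ge\beta\log(M/\beta)\ge\beta$.

Let $|B|\ge b$, so that no part is empty. There is a part $B_j$, of mass $z$, such that

$$|m_i-z|\le\beta_i\qquad\text{for all }i.$$

For rank queries, take the last part and use (2). For the complete query set, take the lightest part. If $m_i-z>\beta_i$, moving the lightest label of $B_i$ into that part would raise the entropy.

It follows that every $m_i$ is at least $z/2$, and that any part with $m_i>2z$ is a singleton. Call such parts *large*. By (1),

$$W(B)=\sum_i\Big[W(B_i)-m_i\log\frac{b\,m_i}M\Big].$$

A large part contributes $m_i\log(M/m_i)\ge m_i\log(1+z/m_i)\ge z\ge\beta$.

The remaining parts have mean mass $\bar m\le M/b$. With all sums taken over these parts,

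$$\sum m_i\log\frac{b\,m_i}M\le\sum m_i\log\frac{m_i}{\bar m}\le\sum\Big[m_i\log\frac{m_i}z-(m_i-z)\log e\Big]\le0.56\sum|m_i-z|.$$

The middle inequality holds because its right side, as a function of $z$, is minimized at $\bar m$. For the last inequality, each bracket is convex in $m_i$ and vanishes at $m_i=z$. Its ratio to $|m_i-z|$ is $\log e-1$ at $m_i=z/2$ and $2-\log e$ at $m_i=2z$. Both ratios are below $0.56$.

By induction, each part other than $B_j$ therefore contributes at least $0.44\beta$, and $B_j$ contributes at least $\beta$. Hence

$$W(B)\ge\big(1+0.44(b-1)\big)\beta\ge\beta\log b.\qquad\square$$
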